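# A SHORT PROOF OF THE LINEAR AND SUPERLINEAR CONVERGENCE OF AN INEXACT ALGORITHM WITH PROXIMAL DISTANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Papa Quiroz and Cruzado Acuña on the convergence and the linear and superlinear rates of an inexact proximal algorithm for pseudomonotone variational inequalities. As in that theorem, we assume summable relative errors, bounded parameters, a quadratic lower bound on the induced distance, a growth condition at the limit and a Lipschitz condition on the gradient of the proximal distance. The last condition is needed at a single cluster point, and the mapping needs a closed graph but not local boundedness. The proof avoids the general convergence theorem behind the original argument, which we show to be false as stated.

**Key Words and Phrases:** Variational inequalities, proximal distances, proximal point algorithms, pseudomonotone mappings, rate of convergence.

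**2020 Mathematics Subject Classification:** 90C33, 47H10.

## 1. Introduction

This paper concerns the speed of the Proximal Point Method (PPM) for the Variational Inequality Problem (VIP) on a closed convex subset of $\mathbb R^n$.

For maximal monotone mappings and the Euclidean distance, Rockafellar [12] obtained linear and superlinear rates from a summable relative error criterion and a Lipschitz property of the inverse mapping. Other relative criteria were studied by Han and He [7] and, for generalized distances, by Burachik and Dutta [5]. Brito et al. [4] have recently treated the Euclidean method beyond monotonicity. Papa Quiroz et al. [9] considered pseudomonotone and quasimonotone mappings with the proximal distances of Auslender and Teboulle [1]. Rates for such distances and pseudomonotone mappings are the main result of Papa Quiroz and Cruzado Acuña [8, Theorem 5.1].

The only proof of that theorem known to us is the one in [8]. It first argues that the iterates converge to a solution. This stage uses a lemma on perturbed monotone sequences, a case distinction for each test point of the inequality, the extraction of a limit from the values of the mapping, and a comparison of two cluster points. A residual estimate is then derived at the limit and gives the rate.

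Our observation is that the residual estimate does not require a limit. Applied at a cluster point, it shows at once that this point is a zero of the mapping. No test point has to be considered, and the general convergence theorem [8, Theorem 4.1] can be discarded. The whole result follows from two inequalities, (4.3) and (4.6) below, each used once for convergence and once for the rate.

Both inequalities, and their combination into a rate, already occur in [8]; we prove them again here. Passing from vanishing residuals to a zero is the classical argument of [12]. The product weights in Proposition 4.1 are the usual device behind the lemmas of Robbins and Siegmund [11] and Polyak [10]. What we add is the reorganization that makes these ingredients sufficient, the weaker hypotheses it permits, and Example 6.1.

Sections 2 and 3 fix the definitions, the algorithm and the assumptions. The complete proof occupies Section 4 (convergence) and Section 5 (rate), and it quotes no outside result. Section 6 discusses the hypotheses and is not needed for the proof.

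## 2. Preliminaries

Let $C\subset\mathbb R^n$ be nonempty, open and convex, with closure $\overline C$ and boundary $bd(C)$. We write $B(x,r)$ for an open Euclidean ball. The labels of the conditions are those of [8].

**Definition 2.1.** A function $d:\mathbb R^n\times\mathbb R^n\to[0,+\infty]$ is a *proximal distance* for $C$ if, for every $y\in C$:

- $d(\cdot,y)$ is proper, lower semicontinuous, strictly convex, coercive, and continuously differentiable on $C$;
- its domain lies in $\overline C$, and its subdifferential has domain $C$;
- $d(y,y)=0$.

Since $y$ minimizes $d(\cdot,y)$, we have $\nabla_1d(y,y)=0$, where $\nabla_1$ is the gradient in the first variable.

**Definition 2.2.** We write $(d,H)\in\mathcal F_+(\overline C)$ if $d$ is a proximal distance and $H:\overline C\times C\to[0,+\infty)$ satisfies, for some $\gamma\in(0,1]$ and all $a,b\in C$, $c\in\overline C$:

- **(Ii)** $H(a,a)=0$;
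- **(Iii)** $\langle c-b,\nabla_1d(b,a)\rangle\le H(c,a)-H(c,b)-\gamma H(b,a)$;
- **(Iiv)** $H(c,\cdot)$ has bounded level sets;
- **(Ivi)** a bounded sequence $\{y^k\}\subset C$ with $H(c,y^k)\to0$ converges to $c$;
- **(Ivii)** if $\{y^k\}\subset C$ converges to $c$, then $H(c,y^k)\to0$.

We also use the following condition.

- **(Iviii)** There is $\theta>0$ with $\|x-y\|^2\le\theta H(x,y)$ for all $x\in\overline C$, $y\in C$.

**Definition 2.3.** Let $x^k\to\bar x$, and suppose that $H(\bar x,x^k)\le\beta_kH(\bar x,x^{k-1})$ for all large $k$. The convergence is *$H$-linear* if $\beta_k$ can be taken equal to a constant in $(0,1)$, and *$H$-superlinear* if one can take $\beta_k\to0$.

This is the sense in which the terms are used in [8, Theorem 5.1] and its proof, although [8, Definition 2.4] prints the arguments of $H$ in the opposite order. See also Remark 6.1.

**Definition 2.4.** A mapping $T:\mathbb R^n\rightrightarrows\mathbb R^n$ with graph $G(T)$ is *pseudomonotone* if
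$$\langle v,x-y\rangle\ge0\ \Longrightarrow\ \langle u,x-y\rangle\ge0\qquad\text{for all }(x,u),(y,v)\in G(T).$$

## 3. Inexact proximal method

The (VIP) asks for $z\in\overline C$ and $v\in T(z)$ such that $\langle v,x-z\rangle\ge0$ for all $x\in\overline C$. The set of such points $z$ is denoted by $SOL(T,\overline C)$.

**(IPP) Algorithm** [8].

**Initialization:** Choose $x^0\in C$, parameters $\lambda_k>0$, and tolerances $\eta_k\ge0$ with $\sum_k\eta_k<+\infty$.

**Main Steps:** For $k\ge1$, compute $x^k\in C$, $u^k\in T(x^k)$ and $e^k\in\mathbb R^n$ satisfying
$$u^k+\lambda_k\nabla_1d(x^k,x^{k-1})=e^k,\qquad \|e^k\|\le\lambda_k\eta_k\sqrt{h_k},\tag{3.1}$$
where $h_k:=H(x^k,x^{k-1})$.

**Stop Criterion:** Stop if $x^k=x^{k-1}$ or $0\in T(x^k)$.

As in [8], we study infinite runs. The assumptions of [8, Theorem 5.1] on the problem and the iterates are these:

- **(H1)** The iterate $x^k\in C$ exists for every $k$.
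- **(H2)** $SOL(T,\overline C)\ne\emptyset$.
- **(H3)** $T$ is locally bounded and $G(T)$ is closed.
- **(H4)** If $x^k\to\bar x\in SOL(T,\overline C)$, there are $\delta>0$ and $\tau_k>0$ such that $H(\bar x,x^k)\le\tau_k\|w\|^2$ whenever $w\in T(x^k)$ and $\|w\|<\delta$.
- **(H5)** For each $x_0\in\overline C$ there are $L,r>0$ such that, for every $y\in C$, the map $\nabla_1d(\cdot,y)$ is $L$-Lipschitz on $B(x_0,r)\cap C$.

We replace (H3) and (H5) by weaker conditions:

- **(H3)′** $G(T)$ is closed.
- **(H5)′** There are a cluster point $\bar x$ of $\{x^k\}$ and $L,r>0$ such that
$$\|\nabla_1d(x,y)\|\le L\|x-y\|\qquad\text{for all }x,y\in B(\bar x,r)\cap C.\tag{3.2}$$

**Remark 3.1.** Proposition 4.1 shows, without using (H5), that $\{x^k\}$ is bounded and so has a cluster point. Since $\nabla_1d(y,y)=0$, condition (H5) at that point gives (H5)′ with the same $L$.

## 4. Global convergence

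In this section and the next, $T$ is pseudomonotone, $(d,H)\in\mathcal F_+(\overline C)$ satisfies (Iviii), assumptions (H1) and (H2) hold, and $0<\lambda_k\le\bar\lambda$. Fix $k_0$ such that
$$\sum_{k>k_0}\eta_k\le\min\Big\{\frac1{2\theta},\,2\gamma\Big\}.$$

**Proposition 4.1.** *For every $z\in SOL(T,\overline C)$,*
$$(1-\theta\eta_k)H(z,x^k)+\Big(\gamma-\frac{\eta_k}4\Big)h_k\le H(z,x^{k-1})\qquad(k\ge1),\tag{4.3}$$
$$H(z,x^k)\le2H(z,x^m)\qquad(k\ge m\ge k_0).\tag{4.4}$$
*Moreover, $h_k\to0$ and $\{x^k\}$ is bounded.*

*Proof.* As $z$ is a solution, pseudomonotonicity gives $\langle u^k,z-x^k\rangle\le0$. Using (Iii), then (3.1), and then $ab\le a^2/4+b^2$ with (Iviii), we get
$$\begin{aligned}H(z,x^{k-1})-H(z,x^k)-\gamma h_k&\ge\lambda_k^{-1}\langle e^k-u^k,z-x^k\rangle\\&\ge-\eta_k\sqrt{h_k}\,\|z-x^k\|\\&\ge-\eta_k\big(h_k/4+\theta H(z,x^k)\big).\end{aligned}$$
This is (4.3).

For $k\ge k_0$ put $p_k=\prod_{k_0<j\le k}(1-\theta\eta_j)$. Then $1\ge p_k\ge1-\theta\sum_{j>k_0}\eta_j\ge1/2$. For $k>k_0$ we also have $\gamma-\eta_k/4\ge\gamma/2$, so multiplying (4.3) by $p_{k-1}$ gives
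$$p_kH(z,x^k)+\frac\gamma4h_k\le p_{k-1}H(z,x^{k-1}).\tag{4.5}$$
Thus $p_kH(z,x^k)$ is nonincreasing, which gives (4.4), and summing (4.5) gives $\sum h_k<+\infty$. Boundedness follows from (4.4) and (Iviii). $\square$

**Theorem 4.1.** *Assume also (H3)′ and (H5)′. Then $x^k\to\bar x$ and $0\in T(\bar x)$, so that $\bar x\in SOL(T,\overline C)$. Moreover, for all large $k$,*
$$\|u^k\|\le\lambda_k\big(\eta_k+L\sqrt\theta\big)\sqrt{h_k},\tag{4.6}$$
*and the right-hand side tends to zero.*

*Proof.* By (Iviii), $\|x^k-x^{k-1}\|\le\sqrt{\theta h_k}\to0$. Hence (3.1) and (3.2) give (4.6) for every large $k$ such that $x^k\in B(\bar x,r/2)$. The right-hand side of (4.6) tends to zero because $\lambda_k\le\bar\lambda$ and $h_k\to0$.

Take a subsequence $x^{k_j}\to\bar x$. Then $u^{k_j}\to0$, so $0\in T(\bar x)$ by (H3)′. We may therefore apply (4.4) with $z=\bar x$ and $m=k_j$. Together with (Ivii), it gives
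$$\limsup_{k\to\infty}H(\bar x,x^k)\le2H(\bar x,x^{k_j})\longrightarrow0\qquad(j\to\infty).$$
By (Iviii), $x^k\to\bar x$. In particular, (4.6) holds for all large $k$. $\square$

## 5. Rate of convergence

The following statement contains [8, Theorem 5.1], by Remark 3.1.

**Theorem 5.1.** *Let $T$ be pseudomonotone, let $(d,H)\in\mathcal F_+(\overline C)$ satisfy (Iviii), and let $0<\lambda_k\le\bar\lambda$. Assume (H1), (H2), (H3)′, (H4) and (H5)′. Then $\{x^k\}$ converges to $\bar x\in SOL(T,\overline C)$ and, for all large $k$,*
$$H(\bar x,x^k)\le r_kH(\bar x,x^{k-1}),\qquad r_k=\frac{4\tau_k(\eta_k+L\sqrt\theta)^2}{4\tau_k(\eta_k+L\sqrt\theta)^2+(4\gamma-\eta_k)/\bar\lambda^2}\cdot\frac1{1-\theta\eta_k}.\tag{5.7}$$
*Furthermore:*

1. *If $\{\tau_k\lambda_k^2\}$ is bounded, in particular if $\tau_k=\tau$, the convergence is $H$-linear.*
2. *If $\tau_k\lambda_k^2\to0$, in particular if $\tau_k\to0$, or if $\tau_k=\tau$ and $\lambda_k\searrow0$, the convergence is $H$-superlinear.*

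*Proof.* Put $c_k=\tau_k\lambda_k^2(\eta_k+L\sqrt\theta)^2$. By Theorem 4.1, $x^k\to\bar x\in SOL(T,\overline C)$ and $u^k\to0$. For large $k$, (H4) and (4.6) therefore give
$$H(\bar x,x^k)\le\tau_k\|u^k\|^2\le c_kh_k.$$
Inserting this lower bound for $h_k$ in (4.3), we obtain
$$q_kH(\bar x,x^k)\le H(\bar x,x^{k-1}),\qquad q_k:=1-\theta\eta_k+\frac{\gamma-\eta_k/4}{c_k}.\tag{5.8}$$
Since $\lambda_k\le\bar\lambda$ and $0<1-\theta\eta_k\le1$,
$$q_k\ge(1-\theta\eta_k)\Big(1+\frac{\gamma-\eta_k/4}{\tau_k\bar\lambda^2(\eta_k+L\sqrt\theta)^2}\Big)=\frac1{r_k},$$
which proves (5.7). Finally, $\eta_k\to0$. In case 1, $\{c_k\}$ is bounded, so $\liminf q_k>1$. In case 2, $c_k\to0$, so $q_k\to+\infty$. Both assertions follow from (5.8). $\square$

We also recover [8, Corollary 5.1].

**Corollary 5.1.** *If, in Theorem 5.1, $H(x,y)=\kappa\|x-y\|^2$ for some $\kappa>0$, then the convergence is linear in norm in case 1 and superlinear in norm in case 2.*

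*Proof.* Condition (Iviii) holds with $\theta=1/\kappa$. Take square roots in (5.8). $\square$

## 6. Conclusions and discussions

The rate theorem of [8] thus follows from one descent inequality and one residual estimate. We close by describing the scope of the Lipschitz condition and showing that it cannot be omitted.

**Proposition 6.1.** *Let $d$ be a proximal distance, let $H\ge0$ satisfy (Ii) and (Iii), and suppose that (3.2) holds at a point $\bar x\in\overline C$. Then $\bar x\in C$, and $H(a,b)\le L\|a-b\|^2$ for all $a,b\in B(\bar x,r)\cap C$.*

*Proof.* Fix $y\in B(\bar x,r)\cap C$ and take $y^j\in C$ with $y^j\to\bar x$. By (3.2), a subsequence of $\nabla_1d(y^j,y)$ converges to some $v$. Passing to the limit in the subgradient inequality and using lower semicontinuity, we see that $v$ is a subgradient of $d(\cdot,y)$ at $\bar x$. Hence $\bar x\in C$ by Definition 2.1. Next, (Iii) with $c=a$ gives
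$$H(a,b)\le\langle b-a,\nabla_1d(b,a)\rangle\le L\|a-b\|^2.\qquad\square$$

**Remark 6.1.** This has the following consequences.

- Read literally, (H5) forces $C=\mathbb R^n$. In contrast, (H5)′ allows constraints: it holds at any cluster point in $C$ when $\nabla_1d$ is locally Lipschitz on $C\times C$, as for the logarithmic-quadratic distance. Neither condition allows a limit on the boundary, where Bregman methods can be sublinear [3].
- The quasimonotone variant mentioned at the start of [8, Section 5] concerns limits that solve the (VIP) with a nonzero vector $v$. Such points lie on $bd(C)$, so (H5) excludes them, and we make no claim about that variant.
- In Theorem 5.1, the quantities $H(\bar x,x^k)$, $H(x^k,\bar x)$ and $\|x^k-\bar x\|^2$ are eventually within constant factors of one another. All three therefore decay geometrically in case 1 and superlinearly in case 2.
- Condition (Ivii) was used only at $\bar x$, where Proposition 6.1 supplies it. So our proof also covers the distances of [8, Theorem 4.2], for which (Ivii) is replaced by another condition.

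Theorem 4.1 of [8] asserts convergence to a solution under the standing assumptions of our Section 4 and (H3), without (H5). In its proof, the limit $u^*\in T(x^*)$ is taken along a subsequence that depends on the test point, whereas a solution requires one vector for all test points. The next example shows that this gap cannot be closed. Its mapping has a nonconvex value and is not defined everywhere, both of which [8] permits.

**Example 6.1.** Let $C=\{x\in\mathbb R^3:x_2>0\}$, $g(x)=\sqrt{x_1^2+x_2^2}$, and
$$E(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle+\|x-y\|^2.$$
For $y\in C$ define
$$d(x,y)=E(x,y)+y_2^2\Big(\frac{x_2}{y_2}-1-\ln\frac{x_2}{y_2}\Big),\qquad H(x,y)=E(x,y)+\tfrac12(x_2-y_2)^2,$$
with $d(x,y)=+\infty$ for $x\notin C$. Then $d$ is a proximal distance. As $g$ is convex and $1$-Lipschitz,
$$\|x-y\|^2\le E(x,y)\le H(x,y)\le2\|x-y\|+\tfrac32\|x-y\|^2.$$
This gives (Ii), (Iiv), (Ivi), (Ivii) and (Iviii).

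To check (Iii), we treat the logarithmic term as in [2]. For $c_2\ge0$,
$$(c_2-b_2)\frac{a_2(b_2-a_2)}{b_2}\le(c_2-a_2)(b_2-a_2)=\tfrac12\big[(c_2-a_2)^2-(c_2-b_2)^2+(b_2-a_2)^2\big],$$
because the two sides of the inequality differ by $c_2(b_2-a_2)^2/b_2$. Add the three-point identity [6],
$$\langle c-b,\nabla_1E(b,a)\rangle=E(c,a)-E(c,b)-E(b,a).$$
Since $E(b,a)-\frac12(b_2-a_2)^2\ge\frac13H(b,a)$, we obtain (Iii) with $\gamma=1/3$.

Now put $t_k=2^{-k}$, $s_k=t_k^2/10$ and $x^k=((-1)^ks_k,\,s_k,\,t_k)$ for $k\ge0$. For $k\ge1$, let
$$u^k:=-\nabla_1d(x^k,x^{k-1})=\big((-1)^{k+1}(\sqrt2+10s_k),\ 18s_k,\ 2t_k\big).$$
With $z=(0,0,-1)$, define
$$T(x^k)=\{u^k\}\ \ (k\ge1),\qquad T(0)=\{(\pm\sqrt2,0,0)\},\qquad T(z)=\{(0,1,0)\},$$
and $T(x)=\emptyset$ elsewhere. The graph is compact, so (H3) holds. Also $z\in SOL(T,\overline C)$, and $\{x^k\}$ is a run of the algorithm with $\lambda_k=1$ and $e^k=0$.

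Let $k\ge1$ and $p\in\{x^j:j>k\}\cup\{0,z\}$. Then $|p_1-x_1^k|\le2s_k$, $p_2\le x_2^k$, $p_3-x_3^k\le-t_k/2$ and $|u_1^k|<2$. Hence
$$\langle u^k,p-x^k\rangle\le4s_k-t_k^2<0.$$
For the pair $\{x^k,p\}$, the implication in Definition 2.4 therefore has a true conclusion in one order and a false premise in the other. For the pair $\{0,z\}$, all the inner products vanish. Thus $T$ is pseudomonotone.

However, $x^k\to0$, and $0\notin SOL(T,\overline C)$ because $\overline C$ contains the whole $x_1$-axis.

So [8, Theorem 4.1] fails as stated, while [8, Theorem 5.1], whose published proof relies on it, is true by Sections 4 and 5. We do not know whether the former holds when $T$ has convex values.
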